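# Learning the Kernel Matrix with Semidefinite Programming: A Proof by Sorting

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine assigns a cost to every kernel matrix, namely the optimal value of its training problem. Lanckriet, Cristianini, Bartlett, El Ghaoui and Jordan showed that this cost can be minimized over kernel matrices by semidefinite programming. The usual proof combines strong Lagrangian duality with the Schur complement lemma, and needs a further argument for singular matrices. In this paper we give a short proof that uses neither result. We sort one list of numbers and rearrange the labels in the same order. This produces the auxiliary variables of the semidefinite program explicitly, and a single directional derivative shows that they are feasible. The argument applies unchanged to singular kernel matrices, and it also yields the hard margin and 2-norm soft margin formulations.

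**Keywords:** kernel methods, learning kernels, support vector machines, semidefinite programming, elementary proofs

## 1. Introduction

The performance of a kernel classifier depends on its kernel, so it is natural to let the data choose one. Lanckriet et al. (2004) proposed choosing, from a convex family with fixed trace, the kernel matrix that minimizes the training cost of a support vector machine (SVM). That cost is itself a maximum, so the problem has two levels. Their main optimization result, Theorem 16, replaces the inner level by one linear matrix inequality.

One half of this equivalence is a direct calculation. The difficulty lies in the other half, where one must show that suitable auxiliary variables exist. The proofs known to us obtain them from a general duality theorem.

In this paper we construct them instead. The idea is that rearranging the labels turns as many positive labels into negative ones as the reverse. The positions that change therefore form a balanced set, and a balanced set gives a feasible point of the SVM problem. For the right rearrangement, comparing the optimum with this one point proves the theorem. From analysis we need only two facts: a continuous function attains its extrema on a nonempty compact set, and at a maximum its derivative in a feasible direction is nonpositive.

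In Section 2 we define the cost. Section 3 reviews earlier proofs and the sources of our ingredients. Section 4 proves the theorem and then treats the criteria with an infinite box parameter. Section 5 compares the proofs.

### Notation

Bold letters denote vectors, $\mathbf e$ is the all-ones vector, and inequalities involving vectors hold entry by entry. We write $X\succeq0$ when $X$ is symmetric and $\mathbf x^TX\mathbf x\ge0$ for all $\mathbf x$.

## 2. Kernel Methods

Consider a finite data set in which the first $n\ge1$ points carry labels $\mathbf y\in\{\pm1\}^n$. A *kernel matrix* is a matrix $K\succeq0$ indexed by all the points, labeled or not. Its $n\times n$ training block is $K_{tr}$. For $\tau\ge0$, put

$$Q=\operatorname{diag}(\mathbf y)\,K_{tr}\operatorname{diag}(\mathbf y)+\tau I .$$

This is the matrix $G(K_{tr})+\tau I$ of Lanckriet et al. (2004). It is affine in $(K,\tau)$, and $Q\succeq0$.

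**Definition 1 (Generalized Performance Measure)** *For $0\le C\le\infty$, let*

$$\mathcal A=\{\boldsymbol\alpha\in\mathbb R^n:\ 0\le\boldsymbol\alpha\le C,\ \mathbf y^T\boldsymbol\alpha=0\},\qquad f(\boldsymbol\alpha)=2\mathbf e^T\boldsymbol\alpha-\boldsymbol\alpha^TQ\boldsymbol\alpha .$$

*The cost of $K$ is $\omega_{C,\tau}(K_{tr})=\sup_{\boldsymbol\alpha\in\mathcal A}f(\boldsymbol\alpha)$.*

The set $\mathcal A$ is convex and contains the origin. It is compact when $C$ is finite. The 1-norm soft margin criterion is $\omega_{C,0}$, the hard margin criterion is $\omega_{\infty,0}$, and the 2-norm soft margin criterion is $\omega_{\infty,\tau}$ with $\tau>0$.

Given a convex set $\mathcal K$ of kernel matrices and a constant $c$, the kernel learning problem is

$$\min_{K\in\mathcal K}\ \omega_{C,\tau}(K_{tr})\qquad\text{subject to }\operatorname{trace}(K)=c. \tag{1}$$

## 3. Semidefinite Programming (SDP)

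A *linear matrix inequality* (LMI) is a constraint $M\succeq0$ in which $M$ is affine in the variables. Its solution set is convex. A *semidefinite program* minimizes a linear function subject to LMIs and affine equations. The rest of this section concerns earlier work and is not needed for the proofs.

### 3.1 Proofs by Duality

Lanckriet et al. (2004) turn the constraint $\omega_{C,\tau}(K_{tr})\le t$ into an LMI in three steps. They invoke strong duality, including attainment of the dual optimum. They compute the dual function using $Q^{-1}$. They then remove the inverse with the Schur complement lemma. Their proof is written for positive definite $K_{tr}$, with a remark that it extends to the singular case. The exposition of Karimi (2017) uses the same tools.

Singular matrices can be handled with a pseudo-inverse, a range condition and the generalized Schur complement lemma of Albert (1969); see Ong et al. (2005) for this approach in kernel learning. Inverses can also be avoided by reading an LMI as the nonnegativity of a quadratic function (Shor, 1987), as we do below. That device alone does not supply the multipliers.

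### 3.2 Thresholds and Sorting

Our ingredients have precedents in algorithms for training SVMs. Joachims (1999) sorts the products of labels and gradient entries to select a working set. Keerthi et al. (2001) express the optimality conditions through a threshold on those products, after classifying the indices by label and by active bound. Hush et al. (2006) convert approximate dual solutions into primal ones in time $O(n\log n)$.

The linear programming identity behind our construction appears in Saha et al. (2009, Appendix C). It is a form of the threshold formula for the sum of the $k$ largest entries of a vector (see Ogryczak and Tamir, 2003). The comparison point in our proof is the linearization vertex of Frank and Wolfe (1956), and Lacoste-Julien et al. (2013, Appendix B.2) show that the associated gap equals the Lagrangian duality gap for structural SVMs.

We claim none of these ideas as new. Our contribution is to combine them, through a rearrangement of the labels, into a direct proof of the kernel learning theorem.

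## 4. Learning Kernels

We first prove the general result, which is Theorem 16 of Lanckriet et al. (2004), and then turn to $C=\infty$.

### 4.1 General Optimization Result

**Theorem 2** *Let $0\le C<\infty$ and $\tau\ge0$. The problem*

$$
\begin{aligned}
\min_{K,t,\lambda,\boldsymbol\nu,\boldsymbol\delta}\quad & t\\
\text{subject to}\quad & K\in\mathcal K,\quad \operatorname{trace}(K)=c,\quad \boldsymbol\nu\ge0,\quad\boldsymbol\delta\ge0,\\
& M:=\begin{pmatrix}Q&\mathbf e+\boldsymbol\nu-\boldsymbol\delta+\lambda\mathbf y\\ (\mathbf e+\boldsymbol\nu-\boldsymbol\delta+\lambda\mathbf y)^T&t-2C\boldsymbol\delta^T\mathbf e\end{pmatrix}\succeq0
\end{aligned}\tag{2}
$$

*is convex, and it has the same optimal value and the same optimal kernel matrices as (1). More precisely, for every $K\succeq0$ and every real $t$,*

$$\omega_{C,\tau}(K_{tr})\le t\quad\Longleftrightarrow\quad M\succeq0\ \text{ for some }\lambda\in\mathbb R,\ \boldsymbol\nu\ge0,\ \boldsymbol\delta\ge0. \tag{3}$$

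**Proof** Problem (2) is convex because $\mathcal K$ is convex and $M$ is affine in the variables. The claims about optima follow from (3) by minimizing over $t$ and then over $K$. So it suffices to prove (3).

Suppose that $M\succeq0$ with $\boldsymbol\nu,\boldsymbol\delta\ge0$. For any $\boldsymbol\alpha\in\mathcal A$, the quadratic form of $M$ at $(\boldsymbol\alpha,-1)$ gives

$$0\le t-f(\boldsymbol\alpha)-2\boldsymbol\nu^T\boldsymbol\alpha-2\boldsymbol\delta^T(C\mathbf e-\boldsymbol\alpha)\le t-f(\boldsymbol\alpha).$$

Hence $\omega_{C,\tau}(K_{tr})\le t$.

Conversely, suppose that $\omega_{C,\tau}(K_{tr})\le t$. Let $\boldsymbol\alpha$ maximize $f$ on the compact set $\mathcal A$, and put $\mathbf g=Q\boldsymbol\alpha-\mathbf e=-\tfrac12\nabla f(\boldsymbol\alpha)$.

Sort the numbers $y_ig_i$, breaking ties arbitrarily. Let $\boldsymbol\sigma$ be the rearrangement of $\mathbf y$ that puts its $-1$ entries at the smallest of these numbers. Then there is a real $\lambda$ with $y_ig_i\le\lambda$ wherever $\sigma_i=-1$ and $y_ig_i\ge\lambda$ wherever $\sigma_i=1$. In other words, $\mathbf z=\mathbf g-\lambda\mathbf y$ satisfies $\sigma_iy_iz_i=|z_i|$ for all $i$. Define

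$$\nu_i=\frac{|z_i|+z_i}{2}\ge0,\qquad \delta_i=\frac{|z_i|-z_i}{2}\ge0,\qquad u_i=\frac{1-\sigma_iy_i}{2}\in\{0,1\}.$$

These definitions give

$$\mathbf e+\boldsymbol\nu-\boldsymbol\delta+\lambda\mathbf y=Q\boldsymbol\alpha,\qquad z_iu_i=-\delta_i,\qquad \mathbf y^T\mathbf u=\tfrac12\sum_i(y_i-\sigma_i)=0. \tag{4}$$

In particular $C\mathbf u\in\mathcal A$. The derivative of $f$ at $\boldsymbol\alpha$ along the segment toward $C\mathbf u$ is therefore nonpositive, so

$$\mathbf g^T\boldsymbol\alpha\le C\,\mathbf g^T\mathbf u=C\,\mathbf z^T\mathbf u=-C\boldsymbol\delta^T\mathbf e. \tag{5}$$

It follows that the corner entry of $M$ satisfies

$$t-2C\boldsymbol\delta^T\mathbf e\ \ge\ f(\boldsymbol\alpha)+2\mathbf g^T\boldsymbol\alpha=\boldsymbol\alpha^TQ\boldsymbol\alpha .$$

By (4), the off-diagonal block of $M$ is $Q\boldsymbol\alpha$. Thus, for all $\mathbf x\in\mathbb R^n$ and $s\in\mathbb R$,

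$$\begin{pmatrix}\mathbf x\\ s\end{pmatrix}^{T}M\begin{pmatrix}\mathbf x\\ s\end{pmatrix}\ \ge\ (\mathbf x+s\boldsymbol\alpha)^TQ(\mathbf x+s\boldsymbol\alpha)\ \ge\ 0, \tag{6}$$

which proves that $M\succeq0$. ■

**Remark.** The proof does not require $Q$ to be invertible, the maximizer to be unique, or both labels to occur. If all labels agree, one of the two conditions on $\lambda$ is vacuous.

When $\mathcal K$ is described by LMIs and affine equations, (2) is an SDP. An example is $\mathcal K=\{\sum_i\mu_iK_i:\sum_i\mu_iK_i\succeq0\}$ for fixed kernel matrices $K_1,\dots,K_m$. Taking $\tau=0$ gives the 1-norm soft margin result, Theorem 21 of Lanckriet et al. (2004).

### 4.2 Hard Margin and 2-Norm Soft Margin

Lanckriet et al. (2004) also apply their theorem with $C=\infty$, where the variable $\boldsymbol\delta$ is deleted. The same construction works once we have a maximizer. We obtain one by rescaling, as in the nearest-point interpretation of the SVM (Bennett and Bredensteiner, 2000).

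**Theorem 3** *For every $K\succeq0$, $\tau\ge0$ and real $t$, we have $\omega_{\infty,\tau}(K_{tr})\le t$ if and only if*

$$M:=\begin{pmatrix}Q&\mathbf e+\boldsymbol\nu+\lambda\mathbf y\\ (\mathbf e+\boldsymbol\nu+\lambda\mathbf y)^T&t\end{pmatrix}\succeq0\quad\text{for some }\lambda\in\mathbb R,\ \boldsymbol\nu\ge0. \tag{7}$$

**Proof** If (7) holds, the quadratic form at $(\boldsymbol\alpha,-1)$ gives $f(\boldsymbol\alpha)\le t-2\boldsymbol\nu^T\boldsymbol\alpha\le t$ for all $\boldsymbol\alpha\in\mathcal A$.

Conversely, suppose that $f\le t$ on $\mathcal A$. If $\mathcal A=\{\mathbf 0\}$, the origin is a maximizer. Otherwise let $q\ge0$ be the minimum of $\mathbf a^TQ\mathbf a$ on the nonempty compact set $\{\mathbf a\in\mathcal A:\mathbf e^T\mathbf a=1\}$, attained at $\mathbf a_*$. Every point of $\mathcal A$ has the form $\rho\mathbf a$ with $\mathbf a$ in this set and $\rho\ge0$, and

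$$f(\rho\mathbf a)\le2\rho-q\rho^2=f(\rho\mathbf a_*).$$

Since $f\le t$, we have $q>0$, and $\mathbf a_*/q$ is a maximizer.

Apply the construction of Theorem 2 to a maximizer $\boldsymbol\alpha$. Every nonnegative multiple of $\mathbf u$ now lies in $\mathcal A$, so (5) holds with any finite nonnegative number in place of $C$. This forces $\boldsymbol\delta=\mathbf 0$ and $\mathbf g^T\boldsymbol\alpha\le0$. Hence $\mathbf e+\boldsymbol\nu+\lambda\mathbf y=Q\boldsymbol\alpha$ and $t\ge f(\boldsymbol\alpha)+2\mathbf g^T\boldsymbol\alpha=\boldsymbol\alpha^TQ\boldsymbol\alpha$, so (6) applies. ■

Minimizing $t$ subject to (7), $K\in\mathcal K$ and $\operatorname{trace}(K)=c$ therefore solves (1) whenever some admissible kernel has finite cost. Otherwise the program is infeasible. The cases $\tau=0$ and $\tau>0$ give Theorems 19 and 22 of Lanckriet et al. (2004). Since (7) is affine in $(K,\tau)$ jointly, $\tau$ may also be a variable, which gives their program (44) for learning the 2-norm soft margin parameter.

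## 5. Discussion

We have proved the semidefinite formulation of kernel learning for arbitrary positive semidefinite kernel matrices and for all three margin criteria. The statement is due to Lanckriet et al. (2004), and the simplification lies in the proof.

The standard argument is short only once strong duality is granted. A complete version also contains a separation theorem or Farkas' lemma, the deduction of multipliers from it, and the passage from the dual problem to the LMI. Here a sort and the one-line inequality (5) replace the first two, and (6) replaces the third. There is no constraint qualification, matrix inverse or limiting argument for singular kernels. Unlike an argument through the Karush-Kuhn-Tucker conditions, the proof never asks which bounds are active at the optimum and never uses complementary slackness.

This economy comes from the shape of $\mathcal A$, a box cut by one equation with coefficients $\pm1$. The argument does not give duality for general quadratic programs. We have also not addressed the separate results of Lanckriet et al. (2004) on quadratically constrained formulations, alignment and error bounds.
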